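# On Sparsifying the Traveling Salesperson Problem: Advice Bits and Candidate Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much outside information a polynomial time algorithm needs to locate an optimal traveling salesperson tour. For $n$ cities with arbitrary, possibly asymmetric integer distances, and for $1\le B\le n$, we prove that $B$ bits of instance-dependent advice suffice to compute a set of $n^2(\log n)^{O(1)}/B$ arcs containing an optimal tour. For $B=n^\beta$ with fixed $\beta<1$, the exponent $2-\beta$ cannot be lowered unless $NP\subseteq coNP/poly$. One end of the trade-off shows that an optimal tour can be computed from $O(n\log\log n)$ bits of advice. The main tool is a theorem stating that any tour can be rerouted through any nearly regular weak expander of sufficiently large polylogarithmic degree.

## 1 Introduction

Orponen and Mannila [13] proved that the traveling salesperson problem (TSP) is complete for the $NP$ minimization problems under reductions that preserve relative error. They also proposed a different measure of quality, the *information distance*: the number of additional bits that an efficient algorithm needs to reach an optimal solution. It is natural to ask how their complete problem fares under their measure. Writing down a tour takes about $n\log n$ bits. Can a polynomial time algorithm manage with far fewer? And what can it learn about an optimal tour from much less than one bit per city?

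For Hamiltonian paths, the first question goes back to Paturi and Pudlák [14], who asked whether polynomial time and success probability $2^{-O(n)}$ are achievable together. The best earlier bound we know in the literature is about $\frac12 n\log n$ bits, obtained by naming every second vertex and inserting the others by bipartite matching; see [22].

The second question concerns sparsification. For $k$-SAT, the sparsification lemma [7] turns a short string of branching choices into a sparse formula in polynomial time. For the TSP, Wu, Reichman and Itty [21, Lemma 3.1] list $2^{O(n\log d/d)}$ graphs with $O(nd)$ arcs, one of which contains an optimal tour. They build on work of Ajaykrishnan, Lokshtanov, Saurabh and Xue, and report a similar result of Koana, Kumabe and Nederlof. The index of the right graph is a short piece of advice, but the time bound for producing the graph is exponential in the length of the index. Without advice, Hamiltonicity has no kernel of $n^{2-\epsilon}$ bits unless $NP\subseteq coNP/poly$ [8].

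Section 2 contains our definitions and the results we quote. The main theorem is in Section 3: for all $1\le B\le n$, polynomial time and $B$ bits of advice reduce any instance to $n^2(\log n)^{O(1)}/B$ candidate arcs. Thus $o(n)$ bits already leave only polylogarithmically many candidates per city on average. It follows that the information distance of every tour is $O(n\log\log n)$.

The analysis rests on a rerouting theorem, proved in Section 4. Its nearest relatives are Thomassen's theorem on second Hamiltonian cycles [18] and the work of Bradač and Janzer on regular sublinear expanders [2]. We need a directed statement, and obtain it by an entropy argument in the symmetric group. In Section 5 we show that the trade-off is optimal up to factors $n^{o(1)}$, provided that $NP\not\subseteq coNP/poly$.

## 2 Tours, advice, and candidate sets

Let $V=[n]=\{1,\dots,n\}$. A *tour* is a permutation $h$ of $V$ consisting of one cycle, and its *arcs* are the pairs $(x,h(x))$. Permutations are composed from right to left, and $\log$ has base two.

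**Traveling Salesperson (TSP)**

**Instance:** *Integer distances $w(x,y)$ for $x,y\in V$, written in binary.*

**Objective:** *Find a tour $h$ minimizing $\sum_x w(x,h(x))$.*

This includes the symmetric problem. Replace $w(x,y)$ by $2^{n^2}w(x,y)+2^{(x-1)n+y-1}$. The optimal tour becomes unique, and it is optimal for the old distances. In upper bounds we therefore assume uniqueness.

A *candidate set* is a subset of $V\times V$ containing all arcs of some optimal tour. A deterministic algorithm performs a task *with $B$ bits of advice* if, for each instance, some string of at most $B$ bits makes it succeed. The string may depend on the instance in any way.

For a matrix $A$ we write $A(S,T)=\sum_{x\in S,y\in T}A(x,y)$, and $A[S]$ for the principal submatrix on $S$. A *line* is a row or a column. The operator norm is $\|A\|$, and $\lambda_2$ is the second largest eigenvalue. For a function $f\ge0$ on a finite set, put $\operatorname{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\,\ln\mathbb Ef$, with uniform expectations. We use five known results.

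**(F1)** [16] If $K$ is a symmetric stochastic matrix on $U$, and $K(S,U\setminus S)\ge\phi|S|$ whenever $|S|\le|U|/2$, then $\lambda_2(K)\le1-\phi^2/2$.

**(F2)** [20] Let $Y_i$ be independent symmetric random matrices of order $d$ and mean zero, with $Y_i^2\preceq M_i^2$ for fixed symmetric $M_i$. Then $\Pr[\|\sum Y_i\|\ge t]\le2d\exp(-t^2/(8\|\sum M_i^2\|))$.

**(F3)** [4, 12] Every real function $\psi$ on the symmetric group $S_m$ satisfies $\operatorname{Ent}\psi^2\le O(m\log m)\,\mathbb E(\psi(\pi\tau)-\psi(\pi))^2$. Here $\pi$ is a uniform permutation and $\tau$ a uniform transposition.

**(F4)** [6] Given $T$ distinct points in the plane over a finite field, one can list all polynomials of degree at most $\kappa$ passing through more than $\sqrt{\kappa T}$ of them, in time polynomial in $T$ and the field size.

**(F5)** [5] Let $\gamma>0$. If a probabilistic polynomial time algorithm finds a satisfying assignment for every satisfiable 3-cnf formula of description length $N$ with probability at least $2^{-N^{1-\gamma}}$, then $NP\subseteq coNP/poly$.

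## 3 Small candidate sets from short advice

**Theorem 3.1** *There are a constant $c$ and a polynomial time algorithm which, given a TSP instance with $n\ge3$ cities and an integer $1\le B\le n$, computes with $B$ bits of advice a candidate set of size at most $n^2(\log n)^c/B$.*

The only fact about tours that we need is the following. Its proof is in Section 4.

**Theorem 3.2** *There is a constant $k_0$ with the following property. Let $k\ge\max(k_0,\log n)$ be an integer, let $r\ge k^{400}$, and let $h$ be a tour. Let $A$ be a matrix on a nonempty set $U\subseteq V$, with entries in $[0,1]$ and zero diagonal, such that*

*(i) every line sum of $A$ lies in $[(1-k^{-17})r,\ r]$;*

*(ii) $A(S,U\setminus S)+A(U\setminus S,S)\ge r|S|/k$ for all $S\subseteq U$ with $|S|\le|U|/2$.*

*Then some permutation $\sigma\ne\mathrm{id}$, moving only points of $U$, makes $h\sigma$ a tour and satisfies $A(x,\sigma(x))>0$ for every moved point $x$.*

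*Proof of Theorem 3.1.* We may assume that $n$ is large. Let $h$ be the optimal tour, and set
$$L=\lceil\log n\rceil,\qquad k=L^8,\qquad\epsilon=k^{-18}.$$
We show that for each integer $1\le q\le n$, advice of length $qL^{O(1)}$ yields $n^2L^{O(1)}/q$ candidates. The theorem follows by taking $q=\lfloor B/L^{c_1}\rfloor$ for a suitable constant $c_1$, and outputting all pairs if this is zero.

We describe the advice as a sequence of instructions from an adviser who knows $h$. The algorithm works in rounds. At the start of a round it is told the number $N$ of arcs of $h$ not yet output. Put
$$r=N/q,\qquad\theta=(N/n)^2/27.$$
If $r<k^{400}$, the adviser lists the missing arcs and we finish. Otherwise the round will output at least $N/(4L)$ of them, so there are $O(L^2)$ rounds.

The advice is too short to tell which cities are the ends of missing arcs. The algorithm instead keeps weights that imitate these sets, and corrects them when necessary. This follows the boosting approach to simulating a distribution [19]. Our description of cuts by a few vertices is in the spirit of [9].

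*The state.* The algorithm keeps tail weights $a_x$ and head weights $b_y$ in $(0,1]$, for $x,y\in V$. All start at $N/n$. It also keeps a list of *boxes* $I\times J$, with pairwise disjoint sets $I$ and pairwise disjoint sets $J$. The list starts as $V\times V$, and the round ends when it is empty.

The adviser privately keeps a set of *live* arcs, each lying in a box. Initially these are the $N$ missing arcs. Before each instruction, the adviser *discards* all live arcs $(x,y)$ with $a_xb_y<\theta$. Define
$$\Phi=\sum_xa_x+\sum_yb_y+\sum_{(x,y)\text{ live}}\ln\frac1{a_xb_y}.$$
This is nonnegative, starts at $2N+2N\ln(n/N)$, and does not increase when an arc ceases to be live.

Consider the first box $I\times J$ on the list. Let $X$ be the set of tails of its live arcs, and put
$$\alpha=\sum_{x\in I}a_x,\qquad\beta=\sum_{y\in J}b_y,\qquad\rho=r/\max(\alpha,\beta,r).$$
By a fixed linear programming procedure, the algorithm computes $z\in[0,1]^{I\times J}$ minimizing $\sum w(x,y)a_xb_yz(x,y)$ subject to
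$$\sum_yb_yz(x,y)=\rho\beta\quad(x\in I),\qquad\sum_xa_xz(x,y)=\rho\alpha\quad(y\in J).\tag{1}$$
The constant $\rho$ is feasible. A live arc is *caught* if $z=1$ on it.

A *test* on $J$ is a row of $z$ or the constant function $1$. A test $t$ has *estimate* $\mu=\sum_{y\in J}b_yt(y)$ and *true value* $\tau=\sum_{y\in h(X)}t(y)$. It *fails* if $|\tau-\mu|>\epsilon\max(\mu,r)$. Tests on $I$ are defined symmetrically, using columns, the weights $a_x$, and $X$.

The adviser issues the first of the following four instructions that applies.

*1. Reweight.* This applies if a test fails, say a test $t$ on $J$. The adviser names $t$ and the sign $\pm$ of $\tau-\mu$. With $\eta=\epsilon/4$, the algorithm multiplies each $b_y$, $y\in J$, by $1\pm\eta t(y)$. It then rounds up to a multiple of $n^{-2}$ and truncates at $1$.

Rounding raises $\Phi$ by at most $1$, and truncation does not raise it. Let $D=|\tau-\mu|$, so that $\tau\le2D/\epsilon$. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, the change in $\Phi$ is at most
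$$-\eta D+\eta^2\tau+1\le-\eta D/2+1\le-\epsilon^2r/10.$$
No other instruction raises $\Phi$. Hence there are $O(qL/\epsilon^2)$ reweightings, each described by $O(L)$ bits.

*2. Close.* This applies if $\max(\alpha,\beta)\le2r$. The algorithm outputs all pairs in the box with $a_xb_y\ge\theta$, and deletes the box. There are at most $4r^2/\theta$ such pairs. They include all live arcs of the box, which now cease to be live.

Suppose that neither instruction applies. The two constant tests show that $X\neq\emptyset$ and $\min(\alpha,\beta)\ge(1-2\epsilon)\max(\alpha,\beta)$. Both right sides in (1) therefore lie in $[(1-2\epsilon)r,r]$. The remaining tests then give:
$$\text{all line sums of }z\text{ on }X\times h(X)\text{ lie in }[(1-3\epsilon)r,\ (1+\epsilon)r].\tag{2}$$

*3. Collect.* This applies if some column of $z$ has sum at least $\epsilon r$ over the tails of caught arcs, or some row has such a sum over their heads. We treat a column $y_0$; rows are symmetric.

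For $0<u\le1$ let $I_u=\{x\in I:z(x,y_0)\ge u\}$. Let $\alpha_u$ be its total tail weight, and $c_u$ the number of caught arcs with tail in $I_u$. Then $\int_0^1c_u\,du\ge\epsilon r$, while $\int_0^1\alpha_u\,du\le r$ by (1). So for some $u$,
$$c_u\ge\tfrac\epsilon2(\alpha_u+r).$$
The adviser names $y_0$ and $|I_u|$, which determine $I_u$. The algorithm outputs all pairs in the box with $x\in I_u$, $z(x,y)=1$ and $a_xb_y\ge\theta$. These include the $c_u$ caught arcs, which cease to be live.

By (1), the number of pairs output is at most $\alpha_ur/\theta\le2rc_u/(\epsilon\theta)$. Thus a round has at most $2q/\epsilon$ collections, and they output at most $2rN/(\epsilon\theta)=O(n^2/(\epsilon q))$ pairs in total.

*4. Split.* This applies if some $S\subseteq X$ with $0<|S|\le|X|/2$ satisfies
$$z(S,h(X\setminus S))+z(X\setminus S,h(S))\le2r|S|/k.\tag{3}$$
By (2) and (3), $|S|^2\ge z(S,h(S))\ge r|S|/2$, so $|S|\ge r/2$. The adviser lists a set $R\subseteq S$ and its image $h(R)$. The algorithm computes
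$$I'=\{x\in I:z(x,h(R))\ge1\},\qquad J'=\{y\in J:z(R,y)\ge1\},$$
and replaces the box by $I'\times J'$ and $(I\setminus I')\times(J\setminus J')$. Live arcs with tail in $S$ are meant to fall in the first box, and the other live arcs of $I\times J$ in the second. Those that do not are *misplaced*, and the adviser discards them.

To choose $R$, include each element of $S$ independently with probability $p=L^4/r$. There are three sources of error.

- By (3) and Markov's inequality, the expected number of points in $I'\cap(X\setminus S)$ and $J'\cap h(X\setminus S)$ is at most $2L^{-4}|S|$.
- By (2) and (3), at most $6|S|/k$ lines of $z$ on $S\times h(S)$ have sum below $r/2$.
- For every other such line, the sampled sum has mean at least $L^4/2$ and variance at most its mean. It falls below $1$ with probability at most $8L^{-4}$.

The expected number of misplaced arcs is thus at most $20L^{-4}|S|$. Hence some $R$ has size at most $3p|S|$ and misplaces at most $60L^{-4}|S|$ arcs.

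Whenever an arc has its tail in $S$ and stays live, the number of live arcs in its box at least halves. So $\sum|S|\le NL$ over the round. It follows that there are at most $2qL$ splits, that they use $O(qL^6)$ bits, and that they misplace at most $60N/L^3\le N/(4L)$ arcs. Also, at most $2qL+1$ boxes are closed, and these contribute $O(Ln^2/q)$ pairs.

*Some instruction always applies.* Suppose not. Let $U\subseteq X$ consist of the tails of the uncaught live arcs. For distinct $x,x'\in U$ put $A(x,x')=z(x,h(x'))$, and put zero on the diagonal.

As Collect does not apply, (2) shows that $U$ is nonempty and that the line sums of $A$ lie in $[(1-5\epsilon)r,(1+\epsilon)r]$. As Split does not apply either,
$$A(S,U\setminus S)+A(U\setminus S,S)\ge(2/k-2\epsilon)r|S|\qquad(|S|\le|U|/2).$$
Theorem 3.2, with $(1+\epsilon)r$ in place of $r$, now provides $\sigma$.

Consider the flow $a_xb_yz(x,y)$. For every moved $x$, decrease it on $(x,h\sigma(x))$ and increase it on $(x,h(x))$, all by the same small amount. This preserves (1). It also keeps $z$ in $[0,1]$, because $z>0$ on the first pairs and $z<1$ on the second. Since $z$ was optimal,
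$$\sum_{x\text{ moved}}w(x,h\sigma(x))\le\sum_{x\text{ moved}}w(x,h(x)).$$
But $h\sigma$ is a tour different from $h$, which contradicts uniqueness.

*Progress.* The bounds above show that the round ends. Put $\lambda=2\ln(n/N)$. Each arc discarded because $a_xb_y<\theta$ lowers $\Phi$ by at least $\lambda+3$, and $\Phi$ starts at $N(\lambda+2)$. So at least $N/(\lambda+3)\ge N/(2L)$ arcs are not discarded for this reason. At most $N/(4L)$ of these are misplaced, and the rest are output, as required.

Summing over the rounds gives the claimed bounds. The weights always have $O(L)$ bits, so every instruction takes polynomial time. □

Recall from [13] that, for a universal function $F$ for polynomial time, $\mu^F_{\inf}(s)$ is the least length of an index $i$ such that $F(i,s)$ is an optimal solution of the instance of $s$. It is zero if $s$ is optimal, and solutions are coded together with their instances. We take $F$ to be a presentation in which fixing an argument $u$ of a given polynomial time function yields an index of length $O(|u|+1)$.

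**Corollary 3.3** *An optimal tour can be computed in polynomial time with $O(n\log\log n)$ bits of advice. Hence $\mu^F_{\inf}(s)=O(n\log\log n)$ for every tour $s$, and a probabilistic polynomial time algorithm finds an optimal tour with probability $(\log n)^{-O(n)}$.*

*Proof.* Apply Theorem 3.1 with $B=n$. Then give the lexicographic rank of the tour among the $n$-element subsets of the candidate set. There are at most $(e(\log n)^c)^n$ such subsets, and a subset is recovered from its rank in polynomial time. For the last two claims, build the advice into the index, or guess it. □

## 4 Rerouting a tour

To prove Theorem 3.2 we cut the tour into $m$ strands and cross them with many layers. Cycles of $A$ inside a layer permute the strands. We show that each layer brings the resulting random permutation closer to uniform, up to parity. Eventually some nontrivial outcome must join the strands into one tour.

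A *density* is a nonnegative function on $S_m$ of mean $1$. If $f$ is the density of $\pi$, let $f^g$ be that of $\pi g$. Put
$$e_f(g)=\Big(\mathbb E\big(\sqrt f-\sqrt{f^g}\big)^2\Big)^{1/2}.$$
Then $e_f(gg')\le e_f(g)+e_f(g')$ and $e_f(g^{-1})=e_f(g)$. This lets the analysis use inverses and powers of a cycle, although a tour can use the cycle only once and only forwards. The inequality
$$\tfrac12(u\ln u+v\ln v)-\tfrac{u+v}2\ln\tfrac{u+v}2\ge\frac{(u-v)^2}{4(u+v)}\ge\tfrac14(\sqrt u-\sqrt v)^2$$
gives
$$\operatorname{Ent}f-\operatorname{Ent}\tfrac12(f+f^g)\ge\tfrac14e_f(g)^2.\tag{4}$$

For $Z\subseteq[m]$, let $\Pi_Zf$ be the average of $f^g$ over the even permutations $g$ fixing $Z$ pointwise. Define
$$\Delta(f)=\operatorname{Ent}f-\operatorname{Ent}\Pi_\emptyset f.$$
This is the relative entropy of $\pi$ with respect to the uniform distribution, conditioned on parity. Part (ii) of the next lemma adapts the semigroup argument of [1].

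**Lemma 4.1** *Let $f$ be a density on $S_m$, $m\ge3$.*

*(i) If $m'=m-|Z|\ge3$, then $\operatorname{Ent}f-\operatorname{Ent}\Pi_Zf\le O(m'\log m')\,\mathbb E\,e_f(\tau)^2$, where $\tau$ is a uniform 3-cycle avoiding $Z$.*

*(ii) If a random set $Z$ contains each point with probability at most $\kappa$, then $\mathbb E\,\Delta(\Pi_Zf)\le3\kappa\Delta(f)$.*

*Proof.* (i) It suffices to prove the inequality on each coset of the alternating group of $[m]\setminus Z$, and then average. Let $\psi\ge0$ be a function on the even permutations of $m'$ points. Extend it to odd $\pi$ by $\psi(\pi)=(\mathbb E_t\psi(\pi t)^2)^{1/2}$, with $t$ a uniform transposition. The extended $\psi^2$ has at least half the entropy of the original.

By the triangle inequality in $L^2$, the expectation in (F3) is at most $\mathbb E(\psi(\pi tt')-\psi(\pi))^2$, where $\pi$ is even and $t,t'$ are independent transpositions. Write $tt'$ as a product of two 3-cycles. After conjugation by a uniform permutation, which preserves the law of $tt'$, both factors are uniform. The last expectation is therefore at most four times the corresponding one for a single 3-cycle.

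(ii) By continuity assume $f>0$. Let $f_t$ solve $\partial_tf_t=\sum_\tau(f_t^\tau-f_t)$ with $f_0=f$, the sum being over all 3-cycles. This evolution commutes with right translations and tends to $\Pi_\emptyset f$. With $D_\tau(f)=\mathbb E[f\ln(f/f^\tau)]\ge0$, differentiation gives
$$\Delta(f)=\int_0^\infty\sum_\tau D_\tau(f_t)\,dt.$$
If $\tau$ avoids $Z$, then $D_\tau(\Pi_Zf_t)=0$. The sum of $D_\tau$ over the other 3-cycles is convex, and is invariant under translation by permutations fixing $Z$ pointwise. Consequently
$$\Delta(\Pi_Zf)\le\int_0^\infty\sum_{\tau\text{ meets }Z}D_\tau(f_t)\,dt.$$
Each $\tau$ meets $Z$ with probability at most $3\kappa$. □

Let $\ell$ be a sufficiently large integer, and let $\ell^4\le m\le2^{\sqrt\ell}$. A *mixer* is a doubly stochastic matrix $P$ on $[m]$, together with a set of ordered pairs called *legal*. Writing $P_0$ for the off-diagonal part of $P$, we require:

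(a) all entries of $P^j$ lie in $[0.99/m,\ 1.01/m]$ for $j\ge\ell$;

(b) all entries of $P_0$ are at most $\ell^{-4}$;

(c) in each line of $P_0$, the entries at illegal pairs sum to at most $\ell^{-4}$.

A *closed walk from $v$* is a sequence $v=x_0,x_1,\dots,x_{3\ell}=v$, drawn with probability $\prod_iP(x_{i-1},x_i)/P^{3\ell}(v,v)$. A step with $x_i\ne x_{i-1}$ is a *move*.

The walk $W$ is *$Z$-usable* if it avoids $Z$, has at least one move, makes only legal moves, and enters no point by two different moves. Its moves then form a cyclic permutation $C_W$, which is a *legal cycle*. Call $Z$ *thin* if $P_0(u,Z)\le\ell^{-2}$ and $P_0(Z,u)\le\ell^{-2}$ for all $u$.

**Lemma 4.2** *In a mixer, let $Z$ be thin and $v\notin Z$. With probability $1-O(1/\ell)$, two independent closed walks from $v$ are both $Z$-usable and share only $v$.*

*Proof.* By (a), $x_\ell$ takes each value with probability at most $1.04/m$. In particular, a walk has no move with probability $O(1/m)$.

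If step $i$ is an illegal move, at least $\ell$ steps precede it or follow it. Apply (a) to that stretch and (c) to step $i$, and sum over the other stretch using double stochasticity. The probability is at most $2\ell^{-4}$.

A walk that meets $Z$ either moves into $Z$ in its first half or moves out of $Z$ in its second half. The same calculation, using thinness, gives probability at most $2\ell^{-2}$ for each step.

The probability that moves $i<j$ enter the same point is
$$\frac1{P^{3\ell}(v,v)}\sum_u(P^{i-1}P_0)(v,u)\cdot(P^{j-i-1}P_0)(u,u)\cdot P^{3\ell-j}(u,v).$$
The first two factors in the sum are at most $\ell^{-4}$. The first and third each have sum at most $1$ over $u$. One of the three spans at least $\ell$ steps, and so is at most $1.01/m$. In each case the probability is at most $2\ell^{-4}$.

Finally, $P^i(u,u')\le i\ell^{-4}$ for $u\ne u'$, since some step must be a move. Applying (a) to the longer part of the walk gives $\Pr[x_i=u]\le6\ell^{-3}$ for $u\ne v$. The two walks thus share another point with probability at most $(3\ell)^2\cdot6\ell^{-3}$. A union bound completes the proof. □

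The next proof uses the comparison method of [3].

**Lemma 4.3** *For every mixer and density $f$ there are disjoint legal cycles with the following property. Multiply a permutation of density $f$ on the right by each of them independently with probability $1/2$. The resulting density $f'$ satisfies*
$$\operatorname{Ent}f'\le\operatorname{Ent}f-\ell^{-8}\Delta(f).$$

*Proof.* We first treat a single cycle. Fix any density $\phi$ and a thin set $Z$ with $m-|Z|\ge3$, and write $e=e_\phi$. Let $E(v)$ be the expectation of $e(C_W)^2$ over closed walks from $v$, counting walks that are not $Z$-usable as zero.

For $v\notin Z$ take two independent walks $W,W'$ from $v$, and let $a,b$ be their positions at time $\ell$. By Lemma 4.2 and Markov's inequality, with probability at least $0.97$ all of the following hold: both walks are usable, they share only $v$, we have $a,b\ne v$, and both $e(C_W)^2$ and $e(C_{W'})^2$ are at most $100E(v)$.

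In that event choose powers $g$ of $C_W$ and $g'$ of $C_{W'}$, with exponents at most $3\ell$, such that $g(v)=a$ and $g'(v)=b$. Their supports meet exactly in $v$, so $gg'g^{-1}g'^{-1}=(v\,a\,b)$. Hence
$$e((v\,a\,b))\le120\,\ell\sqrt{E(v)}.\tag{5}$$
Each pair $(a,b)$ has probability at most $1.1/m^2$. So more than $\frac23m^2$ pairs satisfy (5) with $v,a,b$ distinct.

Given distinct $x,y,z\notin Z$, some pair $(a,b)$ therefore works for all three. The cycles $(x\,a\,b)$, $(y\,a\,b)$, $(z\,a\,b)$ generate the alternating group on five points, so $(x\,y\,z)$ is a word of bounded length in them. Thus
$$e((x\,y\,z))^2\le O(\ell^2)\,(E(x)+E(y)+E(z)).$$
Lemma 4.1(i) now gives
$$\operatorname{Ent}\phi-\operatorname{Ent}\Pi_Z\phi\le O(\ell^3)\sum_vE(v).\tag{6}$$

Next, draw $T=\lceil m/\ell^4\rceil$ independent closed walks $W_1,\dots,W_T$ from uniform starting points. Let $Z_j$ be the set of points on the first $j$ walks, so $|Z_j|\le6m/\ell^3$. Put $f_0=f$. If $W_{j+1}$ is $Z_j$-usable, with cycle $C$, put $f_{j+1}=\frac12(f_j+f_j^C)$. Otherwise put $f_{j+1}=f_j$. The cycles used are disjoint, so it suffices to bound $G=\operatorname{Ent}f-\mathbb E\operatorname{Ent}f_T$ from below.

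A walk from a uniform point is at $u$ at a given time with probability at most $P^{3\ell}(u,u)/0.99\le2/m$. Hence $\Pr[u\in Z_T]\le12\ell^{-3}$.

For fixed $u$, the variables $\ell^3P_0(u,W_j)/3$ are independent and lie in $[0,1]$, and their means sum to at most $4$. By the exponential moment bound, their sum exceeds $\ell/3$ with probability at most $e^{7-\ell/3}$. The same holds for columns. So all $Z_j$ are thin, except with probability at most $2me^{7-\ell/3}\le1/4$.

Put $H_j=\operatorname{Ent}f_j-\operatorname{Ent}\Pi_{Z_j}f$. Convexity gives $H_j\le\Delta(f)$, and Lemma 4.1(ii) gives $\mathbb EH_j\ge\frac34\Delta(f)-G$. Therefore
$$\mathbb E\big[H_j\,\mathbf 1_{Z_j\text{ thin}}\big]\ge\tfrac12\Delta(f)-G.$$
The density $f_j$ is an average of translates of $f$ by permutations supported in $Z_j$. These translations commute with $\Pi_{Z_j}$, so $H_j\le\operatorname{Ent}f_j-\operatorname{Ent}\Pi_{Z_j}f_j$.

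By (4) and (6), when $Z_j$ is thin, the expected decrease of $\operatorname{Ent}$ in step $j+1$ is at least $c_0H_j/(\ell^3m)$, for an absolute constant $c_0>0$. Summing over $j$,
$$G\ge\frac{c_0T}{\ell^3m}\Big(\tfrac12\Delta(f)-G\Big).$$
Since $T/m\ge\ell^{-4}$ and $\ell$ is large, $G\ge\ell^{-8}\Delta(f)$. □

*Proof of Theorem 3.2.* Set
$$\ell=k^4,\qquad s=\ell^9,\qquad\delta=k^{-17},\qquad\gamma=1/(8k^2).$$

*Strands and layers.* Identify $U$ with the integers modulo $|U|$, in the order in which $h$ visits it. By (i), $|U|\ge r/2\ge s$. Mark each point independently with probability $1/s$. Let $Y$ consist of the marked points whose next $s-1$ points are unmarked. The *layers* $X_t=Y+t$, for $0\le t<s$, are disjoint. Each contains any given point with the same probability $p=s^{-1}(1-1/s)^{s-1}\ge1/(3s)$.

Suppose that $M_x$, $x\in U$, are positive semidefinite matrices of order at most $n$, with $\|M_x\|\le r^{-1/2}$ and $\|\sum M_x\|\le1$. We claim that for each $t$,
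$$\Big\|\frac1p\sum_{x\in X_t}M_x-\sum_{x\in U}M_x\Big\|\le\delta\tag{7}$$
except with probability $\exp(-k^{21})$.

To see this, cut $U$ into intervals with lengths in $[s,2s)$, and classify the points by their position within an interval. In each of the at most $2s$ classes, the events $x\in X_t$ are independent. Apply (F2) to $(\mathbf 1_{x\in X_t}-p)M_x$ in each class, with threshold $\delta p/(2s)$. Since $\|\sum M_x^2\|\le r^{-1/2}$, the total failure probability is at most $4sn\exp(-k^{22}/288)$. This proves the claim.

We use (7) for the scalars $A(u,x)/r$ and $A(x,u)/r$, for every $u$, and for one more family. Let $K=(A+A^{\mathsf T})/(2r)$. Adding a nonnegative diagonal makes $K$ stochastic, so (ii) and (F1) give $\lambda_2(K)\le1-\gamma$. Obtain $K'$ from $K$ by replacing the largest eigenvalue and all negative eigenvalues by zero. Then $\|K'\|\le1-\gamma$, and by Cauchy–Schwarz
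$$K'(x,x)\le\sqrt{K^2(x,x)}\le r^{-1/2}.$$
Take $M_x=v_xv_x^{\mathsf T}$, where $v_x$ is column $x$ of $\sqrt{K'}$. These matrices sum to $K'$, and their sum over $X_t$ has the same norm as $K'[X_t]$.

Fix an outcome in which (7) holds for all these families and all $t$. Then the line sums of $A[X_t]/(pr)$ lie in $[1-2\delta,1+\delta]$. Also, $K$ is at most $K'$ plus a matrix of rank one in the semidefinite order, so
$$\lambda_2(K[X_t]/p)\le1-\gamma+\delta.$$
In particular, $m=|Y|$ is at least $pr/2$, and so $\ell^4\le m\le n\le2^{\sqrt\ell}$. List $Y$ cyclically as $y_1,\dots,y_m$, and index $X_t$ by $[m]$ through $j\mapsto y_j+t$.

*Each layer is a mixer.* Call a pair legal if $A$ is positive on it. The matrix $Q=A[X_t]/((1+\delta)pr)$ has line sums in $[1-3\delta,1]$. Its row deficits and column deficits have equal totals. We can therefore add a nonnegative matrix with line sums at most $3\delta$, and hence norm at most $3\delta$, to get a doubly stochastic matrix $R$. Let $P$ be the average of $R$ and the identity. Conditions (b) and (c) follow from $1/(pr)+3\delta\le\ell^{-4}$.

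The symmetric part of $R$ has second eigenvalue at most $1-\gamma+4\delta\le1-\gamma/2$. For a unit vector $v$ with sum zero,
$$\|Pv\|^2=\tfrac14\big(1+2\langle v,Rv\rangle+\|Rv\|^2\big)\le1-\gamma/4.$$
For $j\ge\ell$, the entries of $P^j$ are thus within $\exp(-k^2/64)\le0.01/n$ of $1/m$. This is (a).

*Closing the tour.* Suppose that $\sigma$ acts on layer $t$ as $g_t\in S_m$ and fixes all other points. Starting at $y_j+t$, the permutation $h\sigma$ jumps to $h(y_{g_t(j)}+t)$ and then follows $h$ to the next point in a layer. That point is $y_{g_t(j)}+t+1$ if $t<s-1$, and $y_{g_t(j)+1}$ otherwise. Every orbit meets the layers. So $h\sigma$ is a tour exactly when
$$\zeta\,g_{s-1}\cdots g_0$$
is an $m$-cycle, where $\zeta(j)=j+1$ modulo $m$.

Start with the identity permutation, and apply Lemma 4.3 to the layers $s-1,\dots,0$ in turn. The value $\operatorname{Ent}\Pi_\emptyset f$ is $\ln2$ until an odd permutation first occurs among the chosen cycles, and is $0$ afterwards. In every layer but at most one, $\Delta$ therefore shrinks by a factor $1-\ell^{-8}$. Always $\Delta\le\ln m!\le m^2$. So at some stage
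$$\Delta\le m^2(1-\ell^{-8})^{(s-1)/2}<\frac1{2m}.$$

At this stage the permutation is even with probability at least $1/2$. Let $\Omega$ consist of all $g\ne\mathrm{id}$ such that $\zeta g$ is an $m$-cycle. These $(m-1)!-1$ permutations are even, and form at least a fraction $1/m$ of the even permutations. If $\Omega$ had probability zero, we would have $\Delta\ge-\frac12\ln(1-1/m)\ge1/(2m)$. Hence some outcome lies in $\Omega$. Its cycles, with the identity in the remaining layers, define the required $\sigma$. □

## 5 Optimality of the trade-off

We show that a tour can be forced to display computed values, each in a table of $t^2$ arcs on only $2t$ vertices. A small candidate set then reveals information about these values.

**Lemma 5.1** *Let a Boolean circuit of size $g$ have an acceptance output and $q$ outputs in $[t]^2$, where $t\ge2$ is a power of two. In time polynomial in $g,q,t$ one can construct a digraph with $O(g+qt\log t)$ vertices and $q$ disjoint arc sets, called tables, each indexed by $[t]^2$, with the following properties. If the circuit accepts some input, the digraph is Hamiltonian. For every Hamiltonian cycle there is an accepted input such that the cycle uses, in each table, the arc indexed by the corresponding output.*

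*Proof.* For each output add gates $u_i$ and $u'_j$ indicating that its first coordinate is $i$ and that its second is $j$. By the usual reduction [15], express the accepting computations by a linear number of constraints, each saying that exactly one of three literals is true.

Arrange junction vertices in a ring, with one component between each two consecutive junctions.

- A variable has two parallel arcs, one for each of its literals.
- A constraint has three parallel arcs, one for each of its literals.
- An output has two directed cycles $p_1\cdots p_t$ and $p'_1\cdots p'_t$. There are arcs from the first junction to all $p_i$, from all $p_i$ to all $p'_j$, and from all $p'_j$ to the next junction. The arcs $(p_i,p'_j)$ form the table.

A Hamiltonian cycle uses exactly one arc $(p_i,p'_j)$ of a table. From the two small cycles it omits exactly the arc leaving $p_i$ and the arc entering $p'_j$.

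We use a directed form of the standard exclusive-or gadget (cf. [13]). To *tie* arcs $(x,x')$ and $(y,y')$, replace them by the paths $x,v_1,v_2,v_3,x'$ and $y,v_3,v_2,v_1,y'$ on three new vertices. To visit $v_2$, a Hamiltonian cycle must traverse exactly one of these paths in full. The new Hamiltonian cycles thus correspond to the old ones that use exactly one of the two arcs. An arc can be tied again through the last arc of its path.

Tie the two arcs of each variable. Tie each constraint arc to the variable arc of the opposite literal. Finally, tie the cycle arc leaving $p_i$ to the variable arc of $u_i$, and the cycle arc entering $p'_j$ to that of $u'_j$. The result has no parallel arcs, and the ties enforce the required properties. □

Encoding a witness by a list decodable code is an idea from [11]. Below we combine it with next-symbol prediction, as in [17], and a tournament argument, as in [10].

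**Theorem 5.2** *Fix $0\le\beta<1$ and $0<\epsilon<1$. Suppose that for all large $n$ a polynomial time algorithm computes, with $n^\beta$ bits of advice, candidate sets of size at most $n^{2-\beta-\epsilon}$ for all (asymmetric) instances with distances $0$ and $1$. Then $NP\subseteq coNP/poly$.*

*Proof.* Choose a constant integer $D\ge20/\epsilon$ so large that, with $E=\lceil\beta D\rceil+4$, the even integer $d=2(D-E-1)$ is positive. For a power of two $Q$, let
$$G=Q^{E-2},\qquad g=\lfloor Q^{1/d}\rfloor,\qquad\kappa=\lfloor Q^{\epsilon/8}\rfloor,\qquad N=Gg\kappa.$$
Given a long satisfiable 3-cnf formula, take the least $Q$ for which $N$ is at least its length. Then $N$ is within a constant factor of that length.

Build a circuit whose input consists of $G$ groups of $g$ polynomials over $\mathbb F_Q$, each of degree below $\kappa$. It accepts if the first bits of the $N$ coefficients give a satisfying assignment. For each group, each $d$-tuple $(f_1,\dots,f_d)$ of its members with repetitions allowed, and each $x\in\mathbb F_Q$, it outputs $(f_1(x),\dots,f_d(x))$. We identify $\mathbb F_Q^d$ with $[t]^2$, where $t=Q^{d/2}$.

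There are at most $Q^E$ outputs. Lemma 5.1 gives a digraph with $O(Q^{E+d/2}\log^2Q)\le Q^D$ vertices. Give its arcs distance $0$ and all other pairs distance $1$.

Run the assumed algorithm, using at most $Q^{\beta D}\le G$ bits of advice. Its output contains a Hamiltonian cycle. So for some accepted input, which we now fix, it gives in every table a list containing the true value. We show how to recover this input with little further advice.

We have $\beta D\ge E-5$ and $\epsilon D-10\ge\epsilon d/4$. The total size of the lists is therefore at most
$$Q^{(2-\beta-\epsilon)D}\le Q^{E+d+7-\epsilon D}\le Q^{E-3}\cdot Q^{d(1-\epsilon/4)}.$$
At most $Q^{E-3}=G/Q$ groups have a list longer than $Q^{d(1-\epsilon/4)}$. The advice gives these groups in full.

Consider any other group. Call a symbol *popular* after a prefix occurring in a list if at least a fraction $Q^{-(1-\epsilon/4)}$ of the list members with that prefix continue with it. At most $Q^{1-\epsilon/4}$ symbols are popular after a given prefix. Along the true value, the $d$ successive fractions multiply to the reciprocal of the list size. So one of its symbols is popular.

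Each tuple $(f_1,\dots,f_d)$ thus has a *level* $j$ such that $f_j(x)$ is popular after $(f_1(x),\dots,f_{j-1}(x))$ for at least $Q/d$ values of $x$. Once $f_1,\dots,f_{j-1}$ are known, we can compute at most $Q^{2-\epsilon/4}$ points, at least $Q/d$ of which lie on $f_j$. For large $Q$ we have $Q/d>\sqrt{\kappa Q^{2-\epsilon/4}}$, so (F4) produces a list of polynomial size containing $f_j$. Naming the tuple, the level and the place in this list takes $O(\log Q)$ bits.

Let $U$ be the set of members of the group that are still unknown. At least a fraction $1/d$ of the tuples in $U^d$ share a level $j$. By averaging, some choice of the first $j-1$ members occurs in these tuples with at least $|U|/d$ different $j$th members. Give those $j-1$ polynomials in full, and recover the $j$th members as above. After $O(\log Q)$ repetitions the group is known, at a cost of $O(\kappa\log^2Q+g\log Q)$ bits.

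The total advice has length
$$O\big(N(1/g+1/\kappa)\log^2Q\big)=O(N^{1-\gamma})$$
for a constant $\gamma>0$. Guessing it, and solving short formulas by exhaustive search, gives an algorithm as in (F5), with a smaller constant $\gamma$. □

## 6 Concluding remarks

We have shown that, for the TSP in polynomial time, the product of the advice length $B\le n$ and the number of candidate arcs can be kept within a polylogarithmic factor of $n^2$. For $B=n^\beta$ the exponent $2$ is optimal, unless $NP\subseteq coNP/poly$. Our logarithmic factors are very large, much larger than those of the exponential time construction in [21], and we have not tried to reduce them.

We have not shown that $O(n)$ bits suffice to compute an optimal tour. The factor $\log\log n$ comes from the polylogarithmic losses, above all the degree in Theorem 3.2. Our proof of that theorem needs at least logarithmically many layers, each with many arcs per vertex, so constant degree seems to require another idea.

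It would also be interesting to know which other problems allow such a trade-off. Section 3 applies to any linear minimization problem over a set of permutations for which the analogue of Theorem 3.2 holds. Weighted three-dimensional matching is not of this form, and is a natural next case.
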